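# ISOPERIMETRIC PROPERTIES OF THE k-MEANS PARTITION OF THE LAPLACIAN REPRESENTATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vertices of a connected weighted graph are represented by the first $k$ eigenvectors of the normalized Laplacian and partitioned by exact minimization of the degree-weighted $k$-means objective. Bolla and Molnár-Sáska bound the $k$-density (normalized cut) of such a partition by the Laplacian eigenvalues when the representatives form clusters of small diameter. We determine what remains true without this hypothesis. For $k=2$ the density is always at most $\sqrt{\lambda_1(4-\lambda_1)}\le 2\sqrt{\lambda_1}$, and the constant 2 is best possible. For $k\ge3$, over simple graphs with at most $N$ vertices and $\lambda_1+\dots+\lambda_{k-1}\le\varepsilon\le1$, the worst-case density is

$$k\cdot\min\Big\{1,\sqrt{\varepsilon\,(k\ln k+\ln N)}\Big\}$$

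up to absolute constants, provided that $N\ge(k/\varepsilon)^C$ for an absolute constant $C$. Thus the $k$-means partition satisfies a Cheeger inequality independent of the size of the graph exactly when $k=2$.

## 1. Introduction

Throughout, $G=(V,\mathbf W)$ is a connected graph on $n$ vertices with symmetric nonnegative weights $w_{ij}$ of total sum 1. The degrees $d_i=\sum_jw_{ij}$ form the diagonal matrix $\mathbf D$. We write $\mathrm{Vol}(U)=\sum_{i\in U}d_i$ and $w(U,U')=\sum_{i\in U,\,j\in U'}w_{ij}$. Graphs with other total weights, simple graphs in particular, are understood to be rescaled. The eigenvalues of $\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$, with orthonormal eigenvectors $\mathbf u_0,\dots,\mathbf u_{n-1}$. For $2\le k\le n$ put

$$\Sigma_k=\lambda_1+\dots+\lambda_{k-1}.$$

Spectral clustering links three optimization problems.

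**(a)** *Embedding.* The representatives $\mathbf x_i\in\mathbb R^k$ are the columns of $(\mathbf u_0\dots\mathbf u_{k-1})^T\mathbf D^{-1/2}$. With $\mathbf\Lambda=\mathrm{diag}(\lambda_0,\dots,\lambda_{k-1})$ they satisfy

$$\sum_id_i\mathbf x_i\mathbf x_i^T=\mathbf I_k,\qquad \sum_jw_{ij}(\mathbf x_i-\mathbf x_j)=d_i\mathbf\Lambda\mathbf x_i. \tag{1.1}$$

Our upper bounds hold for every choice of the eigenvectors.

**(b)** *Metric classification.* For a partition $P=(V_1,\dots,V_k)$ into nonempty sets let $p_a=\mathrm{Vol}(V_a)$ and $\mathbf c_a=p_a^{-1}\sum_{i\in V_a}d_i\mathbf x_i$. Its variance is

$$S(P)=\sum_a\sum_{i\in V_a}d_i\|\mathbf x_i-\mathbf c_a\|^2 .$$

A *$k$-means partition* is a $k$-partition that minimizes $S$. This is the degree-weighted rounding also used in [2].

**(c)** *Isoperimetry.* The $k$-density [3], or normalized cut [15], of $P$ is

$$\rho(P)=\sum_{a<b}\rho_{ab},\qquad \rho_{ab}=\Big(\frac1{p_a}+\frac1{p_b}\Big)w(V_a,V_b).$$

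It equals $\sum_aw(V_a,\bar V_a)/p_a$, so it never exceeds $k$. Its minimum over $k$-partitions is $\rho_k$.

Bolla and Molnár-Sáska [3, Theorem 4.1] show that $\rho_k\ge\Sigma_k$. They bound $\rho_k$ from above by a multiple of $\Sigma_k$ when the representatives fall into well-separated clusters of small diameter, using the partition that $k$-means classification gives. Later analyses of $k$-means rounding [7], [11], [12], [14] assume instead that $\lambda_k$ is large compared with the best $k$-way expansion.

Higher-order Cheeger inequalities [8], [9] need no such hypothesis, but they construct their sets by other methods. The sharp one of Li [9] (obtained independently by Lau, as reported there) yields $\rho_k=O(k\sqrt{\lambda_{k-1}\ln k})$. Bad examples for other rounding rules, such as the median cut, go back to [4]. We know of no earlier bound by the eigenvalues, valid on all graphs, for the partition in **(b)**.

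This paper finds the best such bound. Section 3 treats $k=2$. For $k\ge3$, let $R(k,N,\varepsilon)$ be the largest density of a $k$-means partition of a connected simple graph with at most $N$ vertices and $\Sigma_k\le\varepsilon$. Sections 4 and 5 show that

$$R(k,N,\varepsilon)\asymp k\cdot\min\Big\{1,\sqrt{\varepsilon\,(k\ln k+\ln N)}\Big\}\qquad\big(0<\varepsilon\le1,\ N\ge(k/\varepsilon)^C\big), \tag{1.2}$$

where all constants are absolute. The graphs that give the lower bound have $\rho_k\le2\Sigma_k$, so the whole loss is caused by the rounding.

## 2. Exchange properties of k-means partitions

Loops are allowed in the proofs below; $w_{ii}$ counts once in $d_i$. Let $P$ be a $k$-means partition. For $a\neq b$ define

$$\mu_{ab}=\frac{p_ap_b}{p_a+p_b}\|\mathbf c_a-\mathbf c_b\|^2,\qquad \Phi_{ab}=\sum_{i\in V_a}\sum_{j\in V_b}w_{ij}\langle\mathbf x_i-\mathbf x_j,\mathbf c_a-\mathbf c_b\rangle .$$

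Merging $V_a$ and $V_b$ increases the variance by $\mu_{ab}$.

The first lemma compares $P$ with other ways of dividing $V_a\cup V_b$. The concavity argument comes from Lovász and Simonovits [10], and the last inequality in its use is that of Montenegro [13].

**Lemma 2.1.** *We have*

$$\Phi_{ab}\ge\mu_{ab}\Big(2-\sqrt{4-\rho_{ab}^2}\Big)\ge\frac{\mu_{ab}\rho_{ab}^2}{4},\qquad \sum_{a<b}\Phi_{ab}=\sum_ap_a\mathbf c_a^T\mathbf\Lambda\mathbf c_a\le\Sigma_k .$$

*Proof.* Let $U=V_a\cup V_b$ have volume $p$ and center $\bar{\mathbf c}$. Put $\mu=\mu_{ab}$, $w=w(V_a,V_b)$ and $f_i=\langle\mathbf x_i-\bar{\mathbf c},\mathbf c_a-\mathbf c_b\rangle$. Splitting a subset $T$ of volume $u\in(0,p)$ off $U$ lowers the variance by

$$\frac{p}{u(p-u)}\Big\|\sum_{i\in T}d_i(\mathbf x_i-\bar{\mathbf c})\Big\|^2 .$$

By minimality this is at most $\mu$. The Cauchy–Schwarz inequality now gives, for every $\theta\in\{0,1\}^U$,

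$$\sum_{i\in U}d_i\theta_if_i\le\mu\sqrt{\frac{u(p-u)}{p_ap_b}},\qquad u=\sum_{i\in U}d_i\theta_i. \tag{2.1}$$

The left side is linear in $\theta$ and the right side is concave. Hence (2.1) holds on all of $[0,1]^U$.

We apply it twice. First let $\theta_i=1-w(i,V_b)/d_i$ on $V_a$ and $\theta=0$ on $V_b$, so that $u=p_a-w$. Then let $\theta=1$ on $V_a$ and $\theta_j=w(j,V_a)/d_j$ on $V_b$, so that $u=p_a+w$. Since $\sum_{i\in V_a}d_if_i=\mu$, adding the two inequalities gives

$$2\mu-\Phi_{ab}\le\mu\sqrt{\Big(1-\frac w{p_a}\Big)\Big(1+\frac w{p_b}\Big)}+\mu\sqrt{\Big(1-\frac w{p_b}\Big)\Big(1+\frac w{p_a}\Big)}\le\mu\sqrt{(2-\rho_{ab})(2+\rho_{ab})},$$

where the last step is Cauchy–Schwarz again. This proves the first statement.

Let $\mathbf c(i)$ be the center of the class of $i$. By the symmetry of $\mathbf W$ and (1.1),

$$\sum_{a<b}\Phi_{ab}=\sum_{i,j}w_{ij}\langle\mathbf x_i-\mathbf x_j,\mathbf c(i)\rangle=\sum_id_i\langle\mathbf\Lambda\mathbf x_i,\mathbf c(i)\rangle=\sum_ap_a\mathbf c_a^T\mathbf\Lambda\mathbf c_a .$$

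By Jensen's inequality and (1.1), the diagonal entries of $\sum_ap_a\mathbf c_a\mathbf c_a^T$ are at most 1. So the last sum is at most $\Sigma_k$. □

The second lemma merges two classes and places the freed center elsewhere, as in local search for $k$-means [6]. Put $\ell=\ln(1/\min_id_i)$.

**Lemma 2.2.** *For all $a\ne b$,*

$$\mu_{ab}\ge1-S(P)\qquad\text{and}\qquad\mu_{ab}\ge\frac1{16k\ln(4k)+8\ell}.$$

*Proof.* We may assume that $\mu=\mu_{ab}\le1$. Merging $V_a$ and $V_b$ gives classes $U_1,\dots,U_{k-1}$, with volumes $q_s$, centers $\mathbf b_s$ and variance $S(P)+\mu$. Take a unit vector $\mathbf v\in\mathbb R^k$ orthogonal to every $\mathbf b_s$, and put $f_i=\langle\mathbf x_i,\mathbf v\rangle$. Then $S(P)+\mu\ge\sum_id_if_i^2=1$, which is the first inequality.

No assignment to $k$ centers costs less than $S(P)$. Therefore, for all $T\subset V$ and $\mathbf z\in\mathbb R^k$,

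$$\sum_s\sum_{i\in T\cap U_s}d_i\big(\|\mathbf x_i-\mathbf b_s\|^2-\|\mathbf x_i-\mathbf z\|^2\big)\le\mu. \tag{2.2}$$

For $t>0$ let $T_s(t)=\{i\in U_s:f_i\ge t\}$. The choice $T=T_s(t)$, $\mathbf z=\mathbf b_s+t\mathbf v$ gives

$$t^2\,\mathrm{Vol}(T_s(t))\le\mu. \tag{2.3}$$

The same holds with $-\mathbf v$ in place of $\mathbf v$. In particular $\mu>0$.

For large $t$, one new center serves many classes at once. Put $K=4k^2/\mu$, let $T(t)$ be the union of those $T_s(t)$ for which $q_st^2\ge K$, and take $\mathbf z=t\mathbf v$. The bracket in (2.2) is then at least $t^2-2\langle\mathbf x_i,\mathbf b_s\rangle$.

By (1.1) and Cauchy–Schwarz, $\sum_{i\in T}d_i\langle\mathbf x_i,\mathbf b_s\rangle\le\sqrt{\mathrm{Vol}(T)}\,\|\mathbf b_s\|$ for every set $T$. Taking $T=U_s$ shows that $\|\mathbf b_s\|^2\le1/q_s$. Together with (2.3), this gives for $q_st^2\ge K$

$$\sum_{i\in T_s(t)}d_i\langle\mathbf x_i,\mathbf b_s\rangle\le\sqrt{\frac{\mu}{q_st^2}}\le\frac{\mu}{2k}.$$

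So (2.2) implies

$$t^2\,\mathrm{Vol}(T(t))\le2\mu, \tag{2.4}$$

and again the same holds for $-\mathbf v$.

Now write

$$1=\sum_s\int_0^\infty2t\,\mathrm{Vol}\{i\in U_s:|f_i|\ge t\}\,dt .$$

For each $s$, the range $t^2\le\mu/q_s$ contributes at most $\mu$. By (2.3), the range $\mu/q_s\le t^2\le K/q_s$ contributes at most $4\mu\ln(2k/\mu)$. In the remaining ranges $t\ge1$, and the integrands vanish for $t>e^{\ell/2}$. By (2.4), these ranges contribute at most $4\mu\ell$ altogether. Thus

$$\frac1\mu\le k+4k\ln\frac{2k}\mu+4\ell .$$

Finally, $\ln x\le x-1$ gives $\ln(2k/\mu)\le2\ln(4k)+\frac1{8k\mu}-1$. Substituting this finishes the proof. □

Our examples will be built with weights and loops. The next lemma converts them into simple graphs.

**Lemma 2.3.** *Let $G$ have integer weights, possibly with loops, of total sum $Z$, and suppose that $\lambda_{k-1}<\min\{\lambda_k,1/2\}$. Then there is a connected simple graph $G'$ on at most $64Z^3$ vertices, each a copy of a vertex of $G$, with the following properties. It has the same $\lambda_0,\dots,\lambda_{k-1}$, and $\lambda_{k-1}<\lambda_k$ still holds. Lifting a partition from $G$ to $G'$ preserves its density. The $k$-means partitions of $G'$ are the lifts of those of $G$.*

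*Proof.* Multiply the weights by 4 and take a prime $p\in[4Z,8Z]$. Assign to each unordered pair $\{i,j\}$, including $i=j$, a set of $w_{ij}$ lines through the origin of $\mathbb F_p^2$, using no line twice. On $V\times\mathbb F_p^2$, join $(i,\alpha)$ to $(j,\beta)$ if $\alpha-\beta$ is a nonzero point of a line assigned to $\{i,j\}$. Each copy of $i$ has $(p-1)w_{ij}$ neighbors among the copies of $j$, so densities are preserved.

Decompose the adjacency matrix by the characters of $\mathbb F_p^2$. The trivial character gives the block $(p-1)\mathbf W$. A nontrivial character sums to $p-1$ over the nonzero points of one line, and to $-1$ over those of every other line. Its block is therefore $p\mathbf E-\mathbf W$ with $\|\mathbf E\|\le1$. All row sums of $\mathbf W$ are at least 4, so after normalization this block has norm at most $\frac1{p-1}+\frac p{4(p-1)}\le\frac12$. Hence every new Laplacian eigenvalue is at least $1/2$, and the copies of $i$ inherit the representative $\mathbf x_i$.

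It remains to see that a $k$-means partition does not separate two vertices with the same representative $\mathbf x$. Suppose they lie in $V_a$ and $V_b$, with $\|\mathbf x-\mathbf c_a\|\ge\|\mathbf x-\mathbf c_b\|$. By Lemma 2.2 the centers differ, so $\mathbf x\ne\mathbf c_a$. Moving the first vertex to $V_b$ and recomputing the centers then strictly lowers the variance, a contradiction. □

## 3. The 2-means partition and $\lambda_1$

In [3, Theorem 3.2] the Cheeger constant is bounded by $\sqrt{\lambda_1(2-\lambda_1)}$ when $\lambda_1\le1$. Montenegro [13, Corollary 4.3] proves $\rho_2\le\sqrt{\lambda_1(4-\lambda_1)}$ for the best cut. The 2-means cut, which is selected from the representatives and degrees alone, satisfies the same inequality.

**Theorem 3.1.** *Every 2-means partition $P$ of a connected weighted graph satisfies*

$$\rho(P)\le\sqrt{\lambda_1(4-\lambda_1)}.$$

*There are simple graphs with $\lambda_1\to0$ and $\rho(P)/\sqrt{\lambda_1}\to2$.*

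*Proof. Upper bound.* The first coordinate of the representatives is constant and the second has mean zero. So Lemma 2.1 gives $\Phi_{12}=\lambda_1\mu_{12}$. Since $\mu_{12}>0$, the same lemma gives $2-\sqrt{4-\rho(P)^2}\le\lambda_1$, which is the assertion.

*Lower bound.* For rationals $0<t\le1$ and small $s>0$, put

$$\lambda=\frac{2ts}{1+ts+2s/(1-s)},\qquad e=\frac\lambda{1-s}.$$

Take a path on four vertices with edge weights $e,\ t-e,\ e$, and with loops of weight $1-e$ at both ends. The degrees are $1,t,t,1$, and $(-1,-s,s,1)$ is a harmonic eigenvector with eigenvalue $\lambda$. The other nonzero eigenvalues are $e(1+1/t)>\lambda$ and one close to 2. Thus $\lambda_1=\lambda<\lambda_2$.

Let $s=t/2$ and $t\to0$. On a line, a 2-means partition is a threshold cut. In the above coordinates the middle cut lowers the variance by $2(1+t^2/2)^2/(1+t)$, and an outer cut lowers it by $2(1+t)/(1+2t)$. The first number is larger, because $(1+t^2)(1+2t)>(1+t)^2$. Hence $\rho(P)=2(t-e)/(1+t)\sim2t$, while $\lambda_1\sim t^2$. Now apply Lemma 2.3. □

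It is not enough for $P$ to be a fixed point of Lloyd's iteration. For $t=1$ and $s\to0$ the middle cut is such a fixed point, yet its density tends to 1 while $\lambda_1\to0$.

## 4. The k-density of the k-means partition

**Theorem 4.1.** *Every $k$-means partition $P$ of a connected weighted graph satisfies*

$$\rho(P)\le4k\sqrt{\Sigma_k\,\big(2k\ln(4k)+\ell\big)},\qquad \ell=\ln\frac1{\min_id_i}.$$

*If $S(P)<1$, then also $\rho(P)\le k\sqrt{2\Sigma_k/(1-S(P))}$.*

*Proof.* Let $\mu=\min_{a\neq b}\mu_{ab}$. By Cauchy–Schwarz and Lemma 2.1,

$$\rho(P)^2\le\binom k2\sum_{a<b}\rho_{ab}^2\le\frac{2k^2}{\mu}\sum_{a<b}\Phi_{ab}\le\frac{2k^2\,\Sigma_k}{\mu}.$$

Insert the two bounds of Lemma 2.2. □

A simple graph has $\ell\le2\ln n$. Together with $\rho(P)\le k$, this proves the upper bound in (1.2).

## 5. Graphs attaining the bound

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. For all $k\ge3$, $0<\varepsilon\le1$ and $N\ge(k/\varepsilon)^C$, there is a connected simple graph on at most $N$ vertices such that*

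$$\lambda_{k-1}<\lambda_k,\qquad\Sigma_k\le\varepsilon,\qquad\rho_k\le2\Sigma_k,$$

*whose $k$-means partition $P$ is unique and satisfies*

$$\rho(P)\ge c\,k\min\Big\{1,\sqrt{\varepsilon\,(k\ln k+\ln N)}\Big\}.$$

We first build a weighted point set. In most directions its variance is spread over so many scales that an additional center gains almost nothing there. The spare centers therefore go to light clusters, whose boundaries pass between pairs of very close points. We then build a graph that has these points as representatives and joins each close pair by a heavy edge.

*Proof.* Masses are not normalized in this proof. Let $m=1$ if $k\le7$, and $m=\lfloor k/4\rfloor$ otherwise. Thus $k\le7m$ and $q=k-1-m\ge1$. Let $C_0$ be a large absolute integer, and let $L\ge25C_0$ be an integer to be chosen at the end. Put

$$s=\lfloor\log_{16}m\rfloor,\qquad T=ms+L,\qquad\gamma=\frac1{4T},\qquad\eta=C_0\gamma\le10^{-2},$$

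$$\frac1\sigma=m\Big\lceil\max\big\{10^4,\,7\sqrt{\eta/\varepsilon}\big\}\Big\rceil,\qquad\omega=\frac{\eta\sigma}8,\qquad r=\frac12-\sigma,\qquad\theta=\frac12+\sigma .$$

*Anchors and satellites.* We place $k$ *anchors* $\mathbf c_a$ in $\mathbb R^m$. Of these, $2m$ are *poles*, with masses $\pi_a\in[1/2,1]$. The others are *light*, with mass $\pi_a=\eta$. Some anchors own *satellites* of mass $\omega$, and some pairs of satellites are *linked*.

* If $k\le7$, the anchors are $-1,0,1,\dots,k-2$, and the poles are $\pm1$, each of mass 1. The anchor 0 owns the satellites $\pm r$, and the anchor 1 owns $1\pm r$. The satellites $r$ and $1-r$ are linked.

* If $k\ge8$, let $\mathbf v,\mathbf v'$ range over $\pm\mathbf e_1,\dots,\pm\mathbf e_m$. The poles are the points $\mathbf v$. Each $\theta\mathbf v$ is a light anchor and owns the satellites $\theta\mathbf v+r\mathbf v'$ with $\mathbf v'\perp\mathbf v$. We link $\theta\mathbf v+r\mathbf v'$ with $\theta\mathbf v'+r\mathbf v$. The remaining $k-4m\le3$ light anchors are the origin, the pair $\pm2\mathbf e_1$, both, or neither. The points other than poles contribute at most $10\eta$ to the second moment of each coordinate. Give the poles $\pm\mathbf e_j$ the common mass that makes the $j$th second moment equal to 2.

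In both cases the total mass is $M\le3m$. The matrix of centered second moments is $\nu\mathbf I_m$ with $2\le\nu\le3$; in the second case this uses the symmetry under sign changes. We shall need four further properties.

1. Distinct anchors are at distance at least $0.48$. An anchor owns $n_a\le2m$ satellites, placed symmetrically at distance $r$ from it. The squared distance from a satellite to any other anchor is at least $r^2+2\sigma$.
2. For each anchor, the satellites $\mathbf x$ within distance $0.6$ of it satisfy $\sum\langle\mathbf x-\mathbf c_a,\boldsymbol\delta\rangle^2\le2\|\boldsymbol\delta\|^2$ for all $\boldsymbol\delta$.
3. An open ball of squared radius $r^2+\sigma=\frac14+\sigma^2$ contains at most $16m$ satellites.
4. There are at least $m^2$ linked pairs. Each lies on a segment between two poles, with a different segment for each pair. It divides that segment in proportions $t_1,t_2,t_3$ of sum 1, where $t_1,t_3\ge1/5$ and $\sigma\le t_2\le2\sigma$.

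For $k\le7$ these are immediate, the proportions being $(\frac{1+r}2,\sigma,\frac r2)$.

For $k\ge8$, the satellite $\theta\mathbf v+r\mathbf v'$ is at squared distance $\theta^2+4\sigma^2\ge r^2+2\sigma$ from $\theta\mathbf v'$. Its squared distance from every anchor other than $\theta\mathbf v$ and $\theta\mathbf v'$ is at least $2r^2>0.36$. So the satellites in property 2 exist only for the anchors $\theta\mathbf v$, and their displacements are $r\mathbf v'$ and $\theta\mathbf v'-2\sigma\mathbf v$. The sum in property 2 is at most $(2r^2+2\theta^2+8m\sigma^2)\|\boldsymbol\delta\|^2\le2\|\boldsymbol\delta\|^2$.

Two satellites with disjoint coordinate supports are at squared distance $1+4\sigma^2$, so they cannot both lie in a ball as in property 3. Each coordinate is used by fewer than $8m$ satellites, and property 3 follows. Finally, there are $2m(m-1)$ linked pairs, with proportions $(r,2\sigma,r)$.

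*The remaining coordinates.* Define a random variable $\mathcal R$ by

$$\Pr(\mathcal R=2^j)=\begin{cases}\gamma4^{-j},&-2s\le j\le-s-1,\\ \gamma4^{-j}/m,&1\le j\le L,\end{cases}$$

and $\mathcal R=0$ otherwise. The listed probabilities sum to at most $\frac13+\frac1{12}$. Moreover, $\mathrm E\mathcal R^2=\gamma(s+L/m)=1/(4m)$.

Let $\boldsymbol\xi\in\{\pm1\}^q$ be a symmetric vector of 6-wise independent uniform signs, independent of $\mathcal R$. We use the standard polynomial construction (cf. [5]). Take distinct elements $a_1,\dots,a_q$ of a field of characteristic 2 and order at most $2q$, and put $\xi_l=(-1)^{\mathrm{Tr}\,\varphi(a_l)}$, where $\varphi$ is uniform on the set $\Omega$ of polynomials of degree at most 5. Then $|\Omega|\le(2q)^6$, and

$$\mathrm E\langle\boldsymbol\xi,\mathbf y\rangle^2=\|\mathbf y\|^2,\qquad\mathrm E\langle\boldsymbol\xi,\mathbf y\rangle^6\le15\|\mathbf y\|^6 .$$

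Let $H\ge m$ be the total mass of the poles. Put $\kappa^2=4m\nu/H\le12$ and $\mathbf Y=\kappa\mathcal R\boldsymbol\xi$.

Embed $\mathbb R^m$ in $\mathbb R^m\times\mathbb R^q$. Replace each pole by a *cloud* of the same mass, distributed as $(\mathbf c_a,\mathbf Y)$. The cloud has one *central* point for $\mathcal R=0$, of mass at least $1/4$, and one point for each pair $(j,\varphi)$. Denote all the resulting points by $\mathbf x_i\in\mathbb R^{k-1}$, their masses by $d_i$ and their mean by $\bar{\mathbf x}$. By the choice of $\kappa$,

$$\sum_id_i(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^T=\nu\mathbf I_{k-1}. \tag{5.1}$$

For $h>0$ put $\Psi(\mathbf y,h)=\mathrm E\,(2\langle\mathbf Y,\mathbf y\rangle-h)_+$. With an absolute constant $C_1$, independent of $C_0$,

$$\Psi(\mathbf y,h)\le C_1\gamma\frac{\|\mathbf y\|^2}h,\qquad\Psi(\mathbf y,h)\le C_1\frac\gamma m\Big(\frac{\|\mathbf y\|^2}h+\frac{\|\mathbf y\|^6}{h^5}\Big). \tag{5.2}$$

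Indeed, $\sum_{j\in\mathbb Z}4^{-j}(2^jB-h)_+\le2B^2/h$ for every real $B$. With $B=2\kappa\langle\boldsymbol\xi,\mathbf y\rangle$, this gives the first bound, and also the part of the second that comes from $j\ge1$. For $j\le-s-1$ use $(u-h)_+\le u^6/h^5$ and $\sum_{j\le-s-1}16^j\le2/m$.

*The $k$-means partition.* Let the class $V_a$ of $P$ consist of the anchor $a$, or its cloud, together with its satellites. Its center is $\mathbf c_a$. We show that $P$ is the unique $k$-means partition, by a dual certificate of the facility-location type used in [1].

Put $\tau=\eta/1000$ and define $\beta_a$ by $\pi_a\beta_a+n_a\omega\sigma=\tau$. Then $\tau/2\le\beta_a\le10^{-3}$. For $i\in V_a$ let

$$\alpha_i=\|\mathbf x_i-\mathbf c_a\|^2+\begin{cases}\sigma,&\text{if $i$ is a satellite},\\ \beta_a,&\text{otherwise},\end{cases}$$

and define

$$\Gamma(\mathbf z)=\sum_id_i\big(\alpha_i-\|\mathbf x_i-\mathbf z\|^2\big)_+ .$$

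We claim that $\Gamma(\mathbf z)\le\tau$, with strict inequality unless $\mathbf z$ is an anchor. Let $\mathbf c_a$ be an anchor nearest to $\mathbf z$. Put $\boldsymbol\delta=\mathbf z-\mathbf c_a$, and let $\mathbf y$ be the $\mathbb R^q$-component of $\mathbf z$, so that $\|\mathbf y\|\le\|\boldsymbol\delta\|$.

For $b\ne a$ we have $\|\mathbf z-\mathbf c_b\|\ge0.24$. So a light anchor $b$ contributes nothing to $\Gamma$. A cloud $b$ contributes $\pi_b\Psi(\mathbf y,h)$, where

$$h=\|\mathbf z-\mathbf c_b\|^2-\beta_b\ge\max\{1/40,\ \|\mathbf y\|^2/2\}.$$

By the second bound in (5.2), these at most $2m$ clouds together contribute at most

$$C_2\gamma\min\{1,\|\boldsymbol\delta\|^2\}, \tag{5.3}$$

where $C_2$ is again independent of $C_0$. The anchor $a$ or its cloud contributes

$$A=\pi_a\,\mathrm E\big(\beta_a-\|\boldsymbol\delta\|^2+2\langle\mathbf Y,\mathbf y\rangle\big)_+,$$

where $\mathbf Y$ is replaced by $\mathbf 0$ if $a$ is light.

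Suppose first that $\|\boldsymbol\delta\|^2>\beta_a/2$. Then

$$A\le\pi_a\big(\beta_a-\|\boldsymbol\delta\|^2/2\big)_++\Psi\big(\mathbf y,\|\boldsymbol\delta\|^2/2\big)\le\tfrac34\tau+2C_1\gamma .$$

By property 3, the satellites contribute at most $16m\omega/3\le\tau/15$. Since $\gamma=1000\tau/C_0$, adding (5.3) gives $\Gamma(\mathbf z)<\tau$ for large $C_0$.

Suppose next that $\|\boldsymbol\delta\|^2\le\beta_a/2$, and put $h=\beta_a-\|\boldsymbol\delta\|^2\ge\tau/4$. By the symmetry of $\mathbf Y$ and (5.2), for large $C_0$,

$$A\le\pi_a\big(h+\Psi(\mathbf y,h)\big)\le\pi_a\beta_a-\eta\|\boldsymbol\delta\|^2/2 .$$

Only satellites within distance $0.6$ of $\mathbf c_a$ can contribute. For these put $e_i=2\langle\mathbf x_i-\mathbf c_a,\boldsymbol\delta\rangle$. A satellite owned by $a$ contributes at most

$$\omega(\sigma+e_i)_+\le\omega\Big(\sigma+e_i+\frac{e_i^2}{4\sigma}\Big),$$

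and the $e_i$ of these satellites sum to zero. By property 1, any other satellite contributes at most $\omega(e_i-\sigma)_+\le\omega e_i^2/(4\sigma)$. By property 2, the total for all satellites is at most

$$n_a\omega\sigma+\frac{2\omega}\sigma\|\boldsymbol\delta\|^2=n_a\omega\sigma+\frac\eta4\|\boldsymbol\delta\|^2 .$$

Together with (5.3), this gives $\Gamma(\mathbf z)\le\tau-(\eta/4-C_2\gamma)\|\boldsymbol\delta\|^2$. The claim follows for large $C_0$.

Now let $Q$ be any $k$-partition, with classes $Q_b$ and centers $\mathbf z_b$. Then

$$\sum_id_i\alpha_i-S(Q)=\sum_b\sum_{i\in Q_b}d_i\big(\alpha_i-\|\mathbf x_i-\mathbf z_b\|^2\big)\le\sum_b\Gamma(\mathbf z_b)\le k\tau,$$

and equality holds for $Q=P$. Conversely, equality forces every $\mathbf z_b$ to be an anchor and every summand to be nonnegative. By property 1, $\|\mathbf x_i-\mathbf c_a\|^2>\alpha_i$ whenever $i\notin V_a$. So each class of $Q$ lies in a class of $P$, and $Q=P$.

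*The graph.* Let $\mathcal F$ be the $k$-dimensional space of affine functions of $\mathbf x_i$, and put

$$K_{ij}=\frac1M+\frac{\langle\mathbf x_i-\bar{\mathbf x},\mathbf x_j-\bar{\mathbf x}\rangle}{\nu}.$$

By (5.1), $\mathbf K\mathbf D$ is the $\mathbf D$-orthogonal projection onto $\mathcal F$. Hence $|K_{ij}|\le1/d_{\min}$. Set

$$g=\frac{\omega\sigma}2,\qquad\lambda=100\,mg,\qquad\zeta=\frac{\lambda d_{\min}}{2M}\le\frac\lambda4 .$$

For each linked pair $u,u'$, let $o,o'$ be the central points of the two poles in property 4, in the order $o,u,u',o'$ along the segment. Consider the quadratic form

$$g\left[\frac{(f_o-f_u)^2}{t_1}+\frac{(f_u-f_{u'})^2}{t_2}+\frac{(f_{u'}-f_{o'})^2}{t_3}-(f_o-f_{o'})^2\right].$$

It is nonnegative by Cauchy–Schwarz, and it vanishes on $\mathcal F$. Let $\mathbf Q$ be the matrix of the sum of these forms. With $\mathbf d=(d_i)$, define

$$\mathbf C=\lambda\Big(\mathbf D-\frac{\mathbf d\mathbf d^T}M\Big)+\zeta(\mathbf D-\mathbf D\mathbf K\mathbf D)+\mathbf Q,\qquad\mathbf W=\mathbf D-\mathbf C .$$

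Since $\mathbf C$ annihilates the constants, $\mathbf W$ has row sums $d_i$.

We check that its entries are positive. For $i\ne j$, the first two terms of $\mathbf C$ contribute at least $\lambda d_id_j/(2M)$ to $w_{ij}$. The only negative contributions of $\mathbf Q$ are the amounts $-g$ to the entries $w_{oo'}$, and there $\lambda d_od_{o'}/(2M)\ge\lambda/(96m)>g$.

On the diagonal, $C_{ii}\le(\lambda+\zeta)d_i+Q_{ii}$, and $\lambda<10^{-8}$. Here $Q_{ii}\le\omega/2+5g$ at a satellite, $Q_{ii}\le10mg=\lambda/10$ at a central point, and $Q_{ii}=0$ elsewhere. So $w_{ii}>0$. We also note that

$$w_{uu'}\ge g/t_2\ge\omega/4\quad\text{for every linked pair.} \tag{5.4}$$

If $\mathbf f\in\mathcal F$ has mean zero, then $\mathbf C\mathbf f=\lambda\mathbf D\mathbf f$. If $\mathbf f$ is $\mathbf D$-orthogonal to $\mathcal F$, then $\mathbf f^T\mathbf C\mathbf f\ge(\lambda+\zeta)\mathbf f^T\mathbf D\mathbf f$. Consequently

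$$\lambda_1=\dots=\lambda_{k-1}=\lambda<\lambda_k,\qquad\Sigma_k\le7m\lambda\le49m^2\eta\sigma^2\le\varepsilon .$$

By (5.1), the representatives are similar to the points $\mathbf x_i$. So $P$ is the unique $k$-means partition of this graph.

*The densities.* Each linked pair joins two classes of $P$. At least one of them belongs to a light anchor and has volume at most $2\eta$. By (5.4) and property 4,

$$\rho(P)\ge m^2\cdot\frac{\omega/4}{2\eta}=\frac{m^2\sigma}{64}\ge c'k\min\{1,\sqrt{\varepsilon T}\} \tag{5.5}$$

with an absolute constant $c'>0$.

For comparison, take $k-1$ noncentral cloud points as singleton classes, and put everything else in the last class. Each singleton has ratio $C_{ii}/d_i\le\lambda+\zeta$ of boundary to volume. The last class outweighs the singletons together, so its ratio is also at most $\lambda+\zeta$. Hence $\rho_k\le k(\lambda+\zeta)\le2\Sigma_k$.

*The number of vertices.* The weights are rational, since $\kappa$ enters $\mathbf K$ only through $\kappa^2$. They are obtained from integers of size $(2^Lk/\varepsilon)^{O(1)}$ by a bounded number of rounds of addition and multiplication, each sum having $(2^Lk)^{O(1)}$ terms. Division occurs only by powers of 2 up to $4^L$ or $16m$, by absolute constants, and by the fixed list of numbers

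$$m,\ T,\ 1/\sigma,\ |\Omega|,\ M,\ H,\ \nu,\ t_1,\ t_2,\ t_3 .$$

So the weights have a common denominator of size $(2^Lk/\varepsilon)^{O(1)}$. After clearing it, Lemma 2.3 gives a simple graph with at most $(2^Lk/\varepsilon)^{C_3}$ vertices, where $C_3$ is absolute.

Choose $L=\lfloor(\log_2N)/(2C_3)\rfloor$. If $C$ is large enough, then $L\ge25C_0$ and the graph has at most $N$ vertices. Finally, $T=m\lfloor\log_{16}m\rfloor+L$ is at least an absolute constant times $k\ln k+\ln N$. So (5.5) is the required bound. □

This completes the proof of (1.2). Taking $\varepsilon=1/\ln N$ and $N\to\infty$ gives the following.

**Corollary 5.2.** *For every $k\ge3$ there is a sequence of connected simple graphs with $\Sigma_k\to0$ and $\rho_k\to0$, whose unique $k$-means partitions have density at least $ck$.*

Thus, if the $k$-means partition is kept, the separation hypothesis of [3, Theorem 4.1] can be removed for $k=2$ at the price of a square root. For $k\ge3$ it cannot be removed unless the bound depends on the size of the graph.

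By Theorem 4.1, it can be weakened to the requirement that $S(P)$ stay below a fixed number less than 1, again at the price of a square root. For $k=3$, no number greater than 1 will do. In the graphs of Corollary 5.2 the clouds contribute exactly 1 to the normalized variance, and the four satellites contribute at most $\omega\to0$.

In our examples the gap $\lambda_k-\lambda_{k-1}$ is positive but very small, so they are consistent with the guarantees of [7], [11], [12], [14]. Our upper bounds concern exact minimizers of $S$, and we make no claim about approximate ones.
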